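# A SHORT PROOF OF THE COMPLETE CONSISTENCY OF THE WEIGHTED LINEAR REGRESSION ESTIMATOR UNDER END ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of a theorem of Wang, Fang, Chen, Xi and Wang (2021) on fixed design regression. The errors are centered, rowwise extended negatively dependent with a common constant, and stochastically dominated by a variable with a finite moment of order $1+p$, where $p\geqslant 1$. The weights satisfy the usual consistency conditions and are uniformly $O(n^{-1/p})$. The theorem states that the weighted estimator is then completely consistent at every continuity point of the regression function. The proof takes expectations in one pointwise inequality. It needs no decomposition of the errors, no truncated moments, and no quoted exponential or moment inequality.

*Mathematics subject classification* (2020): 62G20, 60F15.

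*Keywords and phrases:* Fixed design regression, complete consistency, END random variables, weighted sums.

## 1. Introduction

Suppose that we observe

$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad 1\leqslant i\leqslant n,\quad n\geqslant 1. \tag{1.1}$$

Here the design points $x_{ni}$ are nonrandom elements of a compact set $A\subset\mathbb R^d$, the function $g:A\to\mathbb R$ is unknown, and the $\varepsilon_{ni}$ are random errors. Given real weights $W_{ni}(x)$ that depend only on $x$ and the design, one estimates $g(x)$ by

$$g_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni}. \tag{1.2}$$

In the terminology of Hsu and Robbins (1947), $g_n(x)\to g(x)$ *completely* if $\sum_nP(|g_n(x)-g(x)|>\eta)<\infty$ for every $\eta>0$.

Estimators of this form go back to Stone (1977) and, for fixed designs, to Georgiev (1985). For extended negatively dependent (END) errors and weights of order $n^{-1/p}$, Wang et al. (2015) proved complete consistency under a moment of order $2p$. Wang et al. (2021) lowered the order to $1+p$. Related results for END errors are due to Shen (2016), Yang et al. (2018) and Yan (2019), and Chen et al. (2023) treated widely orthant dependent errors. For independent summands, the exponent $1+p$ already appears in the strong laws of Pruitt (1966) and Rohatgi (1971).

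The hypotheses on the errors use two notions, the second of which is due to Liu (2009).

**DEFINITION 1.1.** A random variable $X$ *stochastically dominates* an array $\{X_{ni}\}$ if, for some constant $D>0$,

$$P(|X_{ni}|>t)\leqslant D\,P(|X|>t)\qquad\text{for all } t\geqslant0 \text{ and all } n,i.$$

**DEFINITION 1.2.** Random variables $X_1,\dots,X_n$ are *END with constant $M$* if, for all real $t_1,\dots,t_n$,

$$P\Big(\bigcap_{i=1}^n\{X_i>t_i\}\Big)\leqslant M\prod_{i=1}^nP(X_i>t_i),\qquad P\Big(\bigcap_{i=1}^n\{X_i\leqslant t_i\}\Big)\leqslant M\prod_{i=1}^nP(X_i\leqslant t_i).$$

An array is *rowwise END with constant $M$* if every row has this property with the same $M$.

The purpose of this note is to prove the theorem of Wang et al. (2021), at full strength, directly from these definitions. After the weights are rescaled, the indicator of a deviation in row $n$ is at most the number of summands exceeding $1$, plus $n^{-2}$ times a product. The expected number of such summands in the whole array is finite, and the product has bounded expectation.

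The underlying ideas are classical. Capping the summands from above before exponentiating is the method of Fuk and Nagaev (1971), and the quadratic bound on the exponential is a form of the estimate of Bennett (1962). Shen (2011) and Lita da Silva (2019, Lemmas 1 and 2) proved inequalities of this kind for END variables. Lagodowski (2014, Theorem 3.3) used one to obtain complete convergence for negatively dependent arrays. The summability of the probabilities of large summands goes back to Pruitt (1966), and counting large weights is a device of Jamison et al. (1965). The contribution here is a reduction of this machinery to the few lines (4.3)–(4.5). Remarks 3.2 and 3.3 list the steps that are removed.

Section 2 proves two elementary lemmas. Section 3 states the results and compares the proofs, and Section 4 contains the main argument.

Below, $I(\cdot)$ is an indicator, $\log$ is the ordinary natural logarithm, $\lfloor u\rfloor$ is the integer part of $u$, and $u^\pm=\max(\pm u,0)$. The Euclidean norm is $\|\cdot\|$, and $c(g)$ is the set of continuity points of $g$ in $A$.

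## 2. Preliminaries

The first lemma is the integrated form of Definition 1.2. It is well known (Liu, 2009), and its proof is included so that nothing is quoted.

**LEMMA 2.1.** *Let $X_1,\dots,X_n$ be END with constant $M$. If the bounded functions $f_1,\dots,f_n:\mathbb R\to[0,\infty)$ are all nondecreasing or all nonincreasing, then*

$$E\prod_{i=1}^nf_i(X_i)\leqslant M\prod_{i=1}^nEf_i(X_i).$$

*Proof.* The sets $\{u:f_i(u)>t_i\}$ are half-lines pointing the same way, possibly empty or equal to $\mathbb R$. Definition 1.2, with a passage to the limit in the endpoints where needed, gives

$$P\Big(\bigcap_{i=1}^n\{f_i(X_i)>t_i\}\Big)\leqslant M\prod_{i=1}^nP(f_i(X_i)>t_i).$$

Integrate over $(t_1,\dots,t_n)\in(0,\infty)^n$ and apply Tonelli's theorem. □

The second lemma bounds a monotone function by a quadratic. The cap appears only on the left side, which is why no truncated moment will be needed.

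**LEMMA 2.2.** *For $K\geqslant1$ and $u\in\mathbb R$,*

$$K^{\min(u,1)}\leqslant 1+u\log K+Ku^2.$$

*Proof.* If $u>1$, the left side is $K\leqslant Ku^2$. If $u\leqslant1$, Taylor's formula for $s\mapsto e^{us}$ on $[0,L]$, where $L=\log K$, gives

$$K^u-1-uL=u^2\int_0^L(L-s)e^{us}\,ds\leqslant u^2\int_0^L(L-s)e^{s}\,ds=u^2(K-1-L)\leqslant Ku^2.\qquad\square$$

## 3. Main results

At a given point $x\in A$, the conditions on the weights are:

$(A_1)$ $\ \lim_{n}\sum_{i=1}^nW_{ni}(x)=1$;

$(A_2)$ $\ \sup_n\sum_{i=1}^n|W_{ni}(x)|<\infty$;

$(A_3)$ $\ \lim_{n}\sum_{i=1}^n|W_{ni}(x)|\,|g(x_{ni})-g(x)|\,I(\|x_{ni}-x\|\geqslant a)=0$ for every $a>0$.

The following statement is Theorem 3.1 of Wang et al. (2021).

**THEOREM 3.1.** *Let $p\geqslant1$. Suppose that the errors $\varepsilon_{ni}$ have mean zero, are rowwise END with constant $M$, and are stochastically dominated by a variable $X$ with $E|X|^{1+p}<\infty$. Let $x\in c(g)$, and suppose that $(A_1)$–$(A_3)$ hold and*

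$$\max_{1\leqslant i\leqslant n}|W_{ni}(x)|=O(n^{-1/p}). \tag{3.1}$$

*Then $g_n(x)\to g(x)$ completely.*

**REMARK 3.2.** Wang et al. (2021) split each error into four pieces, using two cutoff levels, an auxiliary exponent $q$ and an integer $N$. They recenter the first piece and apply a quoted complete convergence theorem to it. Two pieces are treated by a union bound over $N$-tuples of indices, and the last by slicing the distribution of $X$. None of these steps occurs below.

The new proof also avoids a gap in the step leading to their (4.11). There, a sum exceeding $\varepsilon$ is said to have at least $N$ nonzero terms. This would follow if each term were at most $\varepsilon/N$. Even with the weights included, however, their cutoff gives only the bound $(\varepsilon/N)\,n^{2/(1+p)-1/p}$, and the exponent is positive when $p>1$.

**REMARK 3.3.** The shortest other route that we know combines a Fuk–Nagaev inequality for END variables with Pruitt's estimate for large summands. Written out in full, that route needs Lemma 2.1 and the following further steps:

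- showing that the truncated variables are again END;
- controlling their first two moments;
- using the monotonicity of $(e^t-1-t)/t^2$;
- optimizing the exponential parameter;
- choosing a truncation level that makes the resulting bound summable.

The proof below rests on the same exponential principle, but it replaces these steps by Lemma 2.2 at the single value $K=n^{1/p}$. Pruitt's estimate is obtained from a one-line count.

For the nearest neighbor estimator, take $A=[0,1]$, $x_{ni}=i/n$ and an integer $1\leqslant k_n\leqslant n$. Let $r_n(x)$ be the $k_n$-th smallest of the distances $|x_{ni}-x|$, and set

$$\widetilde W_{ni}(x)=k_n^{-1}I\big(|x_{ni}-x|\leqslant r_n(x)\big).$$

Theorem 3.1 then yields the application given by Wang et al. (2021).

**COROLLARY 3.4.** *Let the errors satisfy the assumptions of Theorem 3.1 for some $p>1$, and let $k_n=\lfloor n^{1/p}\rfloor$. Then $\sum_{i=1}^n\widetilde W_{ni}(x)Y_{ni}\to g(x)$ completely for every $x\in c(g)$.*

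## 4. Proofs of main results

*Proof of Theorem 3.1.* Let $\{a_{ni}\}$ be real numbers, all nonnegative or all nonpositive, such that for some $B<\infty$ and every $n$,

$$\sum_{i=1}^n|a_{ni}|\leqslant B,\qquad \max_{1\leqslant i\leqslant n}|a_{ni}|\leqslant Bn^{-1/p}. \tag{4.1}$$

Put $Z_{ni}=a_{ni}\varepsilon_{ni}$. We claim that

$$\sum_{n=1}^\infty P\Big(\sum_{i=1}^nZ_{ni}>2p\Big)<\infty. \tag{4.2}$$

With $K_n=n^{1/p}$, we have the pointwise inequality

$$I\Big(\sum_{i=1}^nZ_{ni}>2p\Big)\leqslant\sum_{i=1}^nI(Z_{ni}>1)+\frac1{n^2}\prod_{i=1}^nK_n^{\min(Z_{ni},1)}. \tag{4.3}$$

Indeed, if the left side is $1$ and no $Z_{ni}$ exceeds $1$, then the product is at least $K_n^{2p}=n^2$.

Consider first the product. Integrating the tail bound in Definition 1.1 gives $E\varepsilon_{ni}^2\leqslant D\,EX^2$, which is finite because $p\geqslant1$. Also $K_n\sum_ia_{ni}^2\leqslant B^2$ by (4.1). The functions $u\mapsto K_n^{\min(a_{ni}u,1)}$ are positive, bounded and monotone in the same direction. Hence Lemmas 2.1 and 2.2, together with $EZ_{ni}=0$, give

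$$E\prod_{i=1}^nK_n^{\min(Z_{ni},1)}\leqslant M\prod_{i=1}^n\big(1+K_na_{ni}^2E\varepsilon_{ni}^2\big)\leqslant M\exp\big(DB^2EX^2\big). \tag{4.4}$$

Next we count the large summands. For $y\geqslant0$, condition (4.1) shows that $|a_{ni}|y>1$ is possible only in rows $n<(By)^p$, and for at most $By$ indices in each row. It therefore holds for at most $(By)^{1+p}$ pairs $(n,i)$. Using Definition 1.1 and then taking $y=|X|$, we get

$$\sum_{n=1}^\infty\sum_{i=1}^nP(Z_{ni}>1)\leqslant D\,E\sum_{n=1}^\infty\sum_{i=1}^nI(|a_{ni}X|>1)\leqslant DB^{1+p}E|X|^{1+p}. \tag{4.5}$$

Take expectations in (4.3) and sum over $n$. By (4.4) and (4.5), this proves (4.2).

Now fix $\eta>0$ and write $W_{ni}=W_{ni}(x)$. By $(A_2)$ and (3.1), each of the four arrays

$$a_{ni}=\pm\frac{4p}{\eta}W_{ni}^+,\qquad a_{ni}=\pm\frac{4p}{\eta}W_{ni}^-$$

satisfies (4.1) for some $B$. If $|\sum_iW_{ni}\varepsilon_{ni}|>\eta$, then $\sum_ia_{ni}\varepsilon_{ni}>2p$ for at least one of them. So (4.2) shows that

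$$g_n(x)-Eg_n(x)=\sum_{i=1}^nW_{ni}\varepsilon_{ni}\to0\quad\text{completely.}$$

The bias is handled in the standard way. For every $a>0$, the identity

$$Eg_n(x)-g(x)=\sum_{i=1}^nW_{ni}\big(g(x_{ni})-g(x)\big)+g(x)\Big(\sum_{i=1}^nW_{ni}-1\Big)$$

and conditions $(A_1)$ and $(A_3)$ give

$$\limsup_{n\to\infty}|Eg_n(x)-g(x)|\leqslant\Big(\sup_n\sum_{i=1}^n|W_{ni}|\Big)\sup_{x'\in A,\ \|x'-x\|<a}|g(x')-g(x)|.$$

The right side tends to $0$ as $a\downarrow0$, by $(A_2)$ and continuity at $x$. Thus $Eg_n(x)\to g(x)$, and so $g_n(x)\to g(x)$ completely. □

*Proof of Corollary 3.4.* At most two design points lie at any given distance from $x$, so the number of nonzero weights is $k_n$ or $k_n+1$. Since $k_n\geqslant n^{1/p}/2$, conditions $(A_1)$, $(A_2)$ and (3.1) follow.

Choose a closed subinterval of $[0,1]$ of length $k_n/n$ that contains $x$. It contains at least $k_n$ design points, so $r_n(x)\leqslant k_n/n$, which tends to $0$ because $p>1$. For each $a>0$, the sum in $(A_3)$ is therefore zero for all large $n$, and Theorem 3.1 applies. □

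## REFERENCES

[1] G. BENNETT, *Probability inequalities for the sum of independent random variables*, Journal of the American Statistical Association, 57, 33–45, 1962.

[2] X. CHEN, X. R. TAO, X. J. WANG, *Complete f-moment convergence for weighted sums of WOD arrays with statistical applications*, Kybernetika, 59 (1), 1–27, 2023.

[3] D. KH. FUK, S. V. NAGAEV, *Probability inequalities for sums of independent random variables*, Theory of Probability and Its Applications, 16, 643–660, 1971.

[4] A. A. GEORGIEV, *Local properties of function fitting estimates with applications to system identification*, in: Mathematical Statistics and Applications, Volume B, Reidel, Dordrecht, 141–151, 1985.

[5] P. L. HSU, H. ROBBINS, *Complete convergence and the law of large numbers*, Proceedings of the National Academy of Sciences of the USA, 33, 25–31, 1947.

[6] B. JAMISON, S. OREY, W. PRUITT, *Convergence of weighted averages of independent random variables*, Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete, 4, 40–44, 1965.

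[7] Z. A. LAGODOWSKI, *An approach to complete convergence theorems for dependent random fields via application of Fuk–Nagaev inequality*, arXiv:1411.7848, 2014.

[8] J. LITA DA SILVA, *Strong laws of large numbers for arrays of row-wise extended negatively dependent random variables*, arXiv:1904.01327, 2019.

[9] L. LIU, *Precise large deviations for dependent random variables with heavy tails*, Statistics and Probability Letters, 79, 1290–1298, 2009.

[10] W. E. PRUITT, *Summability of independent random variables*, Journal of Mathematics and Mechanics, 15, 769–776, 1966.

[11] V. K. ROHATGI, *Convergence of weighted sums of independent random variables*, Proceedings of the Cambridge Philosophical Society, 69, 305–307, 1971.

[12] A. T. SHEN, *Probability inequalities for END sequence and their applications*, Journal of Inequalities and Applications, 2011, Article 98, 2011.

[13] A. T. SHEN, *Complete convergence for weighted sums of END random variables and its application to nonparametric regression models*, Journal of Nonparametric Statistics, 28, 702–715, 2016.

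[14] C. J. STONE, *Consistent nonparametric regression*, The Annals of Statistics, 5, 595–645, 1977.

[15] H. WANG, Y. FANG, L. CHEN, M. XI, X. J. WANG, *A note on the complete consistency for the weighted linear estimator of nonparametric regression models*, Journal of Mathematical Inequalities, 15 (2), 725–737, 2021.

[16] X. J. WANG, L. L. ZHENG, C. XU, S. H. HU, *Complete consistency for the estimator of nonparametric regression models based on extended negatively dependent errors*, Statistics, 49 (2), 396–407, 2015.

[17] J. G. YAN, *On complete convergence in Marcinkiewicz-Zygmund type SLLN for END random variables and its applications*, Communications in Statistics – Theory and Methods, 48 (20), 5074–5098, 2019.

[18] W. Z. YANG, H. Y. XU, L. CHEN, S. H. HU, *Complete consistency of estimators for regression models based on extended negatively dependent errors*, Statistical Papers, 59 (2), 449–465, 2018.
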